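# The Variance of Greenwood's Estimator under Arbitrary Censoring: Optimal Finite-Sample Bounds and Exact Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the sampling variance of Greenwood's variance estimator. Existing theory gives consistency without a rate, at a fixed time, for untied data with a positive at-risk probability. We give a count-based estimator that allows ties, is nonnegative in every sample, and is computed in one pass over the failure times. Its error relative to the exact sampling variance is bounded, with absolute constants, for every sample size, distribution and time point. The expected relative error is at most of order $\kappa_n^{-1/2}$, where $\kappa_n$ is an explicit effective number of failures, and this order is minimax optimal. Along any sequence of distributions and times for which at least one subject is expected to remain at risk, relative consistency holds if and only if $\kappa_n\to\infty$. For a fixed distribution we obtain a necessary and sufficient condition at every time, including the end of the support. The pointwise mean-square and relative error bounds also hold for Rodenkirchen's corrected estimator.

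**Keywords:** Greenwood estimator; Kaplan–Meier estimator; minimax rate; relative consistency; ties.

## 1 Introduction

A Kaplan–Meier curve (Kaplan and Meier, 1958) is usually reported with standard errors from the formula of Greenwood (1926). These standard errors are random, and their variability matters when they enter a further analysis such as a meta-regression. An assessment of that variability should allow tied event times and should say what happens as the risk set becomes small.

The large-sample theory of the Kaplan–Meier estimator goes back to Breslow and Crowley (1974) and Gill (1980). Csörgő (1996) obtained approximations far into the right tail without conditions on the censoring. Less is known about Greenwood's estimator $\widehat G_n(t)$ itself. Klein (1991) studied its small-sample moments, and Wang (2008) its downward bias for discrete failure times.

The closest work is that of Rodenkirchen (2024, 2026). The 2026 paper proves a central limit theorem for $n\widehat G_n(t)$, with limiting variance $v_G(t)$. The current version of the 2024 paper constructs a corrected estimator $\widehat R_{\rm corr}(t)$ and shows that $n^3\widehat R_{\rm corr}(t)$ and $n^3\operatorname{Var}\{\widehat G_n(t)\}$ both converge to $v_G(t)$. Relative consistency follows when $v_G(t)>0$. These results assume a fixed distribution, a fixed time, absolutely continuous event times and a positive at-risk probability. They give no rate. Ties, uniformity in time, and the nonnegativity and finite-sample accuracy of a direct plug-in alternative are listed there as open questions.

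We take up the plug-in suggestion, which is an instance of the infinitesimal jackknife (Efron, 1982), and assume only that the observations are i.i.d. The main result, Theorem 6.2, bounds the error in estimating the exact variance for every sample size, distribution and time. Theorem 6.3 gives necessary and sufficient conditions for relative consistency, and Theorem 6.5 shows that no estimator has a better minimax rate. Corollary 6.6 gives a bound uniform in time. Corollary 6.7 strengthens the convergence theorem for $\widehat R_{\rm corr}$ to an $L^1$ bound with a rate.

Section 2 fixes notation. Section 3 states the formula and a base error bound, Section 4 develops the representation used in the proofs, and Section 5 derives the base bound. Section 6 contains the full results and Section 7 discusses their scope. Auxiliary proofs are in the Appendix.

## 2 Setup, Notation, and Assumptions

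### 2.1 Observed data

Let $(X_i,\Delta_i)$, $i=1,\dots,n$, with $n\ge2$, be i.i.d. copies of $(X,\Delta)\in[0,\infty]\times\{0,1\}$. Here $X$ is the follow-up time and $\Delta=1$ indicates a failure. Put

$$
\nu(du)=P(X\in du,\Delta=1),\qquad y(u)=P(X\ge u),\qquad y_+(u)=y(u)-\nu\{u\}.
$$

For $t\in[0,\infty]$, let $S(t)$ be the product integral $\prod_{u\le t}\{1-\nu(du)/y(u)\}$. Under independent censoring this is the survival probability whenever $y(t)>0$.

### 2.2 Kaplan–Meier and Greenwood quantities

Let $t_1<t_2<\cdots$ be the distinct observed failure times, with $d_j$ failures among $n_j$ subjects at risk at $t_j$. With $D_j=d_j/\{n_j(n_j-d_j)\}$, define

$$
\widehat S_n(t)=\prod_{t_j\le t}\Bigl(1-\frac{d_j}{n_j}\Bigr),\qquad
\widehat H_n(t)=\sum_{t_j\le t}D_j,\qquad
\widehat G_n(t)=\widehat S_n(t)^2\widehat H_n(t).
$$

As in Rodenkirchen (2024), $\widehat H_n$, $\widehat G_n$ and the count-based variance estimators are set to zero when $\widehat S_n(t)=0$. The target is the exact variance

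$$
V_n(t)=\operatorname{Var}\{\widehat G_n(t)\}.
$$

### 2.3 Conventions

No continuity or positivity condition is imposed unless stated. We exclude only the case $\nu[0,t]=0$, in which the target and its estimators vanish. The arguments $n$ and $t$ are often suppressed.

We write $\|\cdot\|_q$ for the $L^q(P)$ norm, with $2\le q<\infty$. The letters $c,C$ denote positive absolute constants, and $C_q$ depends only on $q$. Their values may change from line to line.

## 3 Variance Formula and Base Error Bound

Put $H_0=0$, $H_j=H_{j-1}+D_j$ and $\zeta_j=1/n_j-1/n-H_{j-1}$. The estimator is

$$
\boxed{\;
\widehat V_n(t)=\widehat S_n(t)^4\Bigl[\widehat H_n(t)\Bigl\{\widehat H_n(t)-\frac1n\Bigr\}^2
+\sum_{t_j\le t}D_j\zeta_j\Bigl(\zeta_j+\frac2n-H_{j-1}-H_j\Bigr)\Bigr].\;}
\tag{1}
$$

Without censoring all $\zeta_j$ vanish, and (1) reduces to $\widehat S(1-\widehat S)(1-2\widehat S)^2/n^3$.

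**Theorem 3.1 (Base bound).** *In every sample, with or without ties,*

$$
\widehat V_n\ge\tfrac23\,\widehat S_n^4\,\widehat H_n(\widehat H_n-1/n)^2\ge0 .
$$

*If $ny_+(t)\ge1$, then*

$$
\bigl\|\widehat V_n(t)^{1/2}-V_n(t)^{1/2}\bigr\|_q\le C_q\,\frac{S(t)^2}{\{ny_+(t)\}^2}.
\tag{2}
$$

The restriction $ny_+(t)\ge1$ is removed in Section 6.

## 4 A Representation on the Risk-Set Scale

### 4.1 Levels, marks and profiles

We use the randomized probability integral transform. Reductions of this kind are standard for discontinuous distributions; see Stute and Wang (1993).

Independently over $i$, draw $U_i$ uniformly from $[y_+(x),y(x)]$ if $(X_i,\Delta_i)=(x,1)$, and from $[P(X>x),y_+(x)]$ if $(X_i,\Delta_i)=(x,0)$. The $U_i$ are i.i.d. uniform on $(0,1)$. Their decreasing order refines the time order, with failures preceding censorings at tied times.

Call $s_i=nU_i$ the *level* and $\delta_i=\Delta_i\mathbf 1\{X_i\le t\}$ the *mark* of subject $i$. Put

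$$
Z_i=(s_i,\delta_i),\qquad K(s)=\#\{i:s_i\le s\},\qquad K_i=K(s_i).
$$

A *profile* is a measurable function from $(0,n]$ to $[0,1]$, extended by zero. The population profile is $p(s)=\pi(s/n)$, where $\pi(u)=P(\delta_1=1\mid U_1=u)$. For any profile define

$$
I_\alpha(p)=\int_0^n p(s)s^{-\alpha}\,ds,\qquad S_p=e^{-I_1(p)},\qquad H_p=I_2(p).
$$

For the population profile, $I_1(p)=E(\delta_1/U_1)$. An atom of $\nu$ contributes $\log(y/y_+)$ to this expectation, and the continuous part contributes $d\nu/y$. Marked levels are at least $ny_+(t)$. Hence

$$
S_p=S(t),\qquad p=0\ \text{ a.e. on }(0,ny_+(t)].
\tag{3}
$$

The empirical profile $\widehat p$ equals $\delta_i$ on $(K_i-1,K_i]$. It is the indicator of $\bigcup_{t_j\le t}(n_j-d_j,n_j]$, so it does not depend on the randomization. We have $\widehat S=0$ exactly when the subject of rank $K_i=1$ is marked. Otherwise, integration over these intervals gives

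$$
\widehat S=S_{\widehat p},\qquad \widehat H=H_{\widehat p}.
\tag{4}
$$

### 4.2 The variance functional

Let $I_4(p)<\infty$ and $H=H_p$. Define

$$
A(s)=\int_0^s\frac{p(r)}{r^2}\,dr,\qquad \eta(s)=H-A(s),\qquad
\zeta(s)=\frac1s-\frac1n-\eta(s)=\int_s^n\frac{1-p(r)}{r^2}\,dr .
$$

For a pair $Z$ with uniform level and profile $p$, set

$$
\ell_p(s,\delta)=\delta\Bigl(\frac1{s^2}-\frac{2H}s\Bigr)+\frac{A(s)}s,\qquad
\sigma_p^2=nE\,\ell_p(Z)^2 .
$$

**Lemma 4.1.** *We have*

$$
\sigma_p^2=I_4-4HI_3+2H^3+4\int_0^n pAs^{-3}\,ds-H^2/n,
\tag{5}
$$

$$
\sigma_p^2=H(H-1/n)^2+\int_0^n\zeta(\zeta+2/n-2\eta)\,dA,
\tag{6}
$$

$$
\max\Bigl\{\frac23H\Bigl(H-\frac1n\Bigr)^2,\ \frac1{16}\int_0^{n/4}ps^{-4}\,ds\Bigr\}\le\sigma_p^2\le3I_4 .
\tag{7}
$$

*Moreover, $H^3\le3I_4$, and $\sigma_p=0$ if and only if $p=0$ or $p=\mathbf 1_{(n/2,n]}$ almost everywhere.*

*Proof.* For continuous $F$ we have $\int F(\eta)\,dA=\int F(A)\,dA=\int_0^HF$. Since $A(s)\le s^2I_4$, integration by parts gives $\int A^2s^{-2}=2\int pAs^{-3}-H^2/n$. Expanding $\ell_p^2$ now gives (5), which can be written

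$$
\sigma_p^2=\int(s^{-2}-4\eta/s)\,dA+2H^3-H^2/n .
$$

Because $\eta\le1/s$, both $I_4$ and $\int(\eta/s)\,dA$ are at least $H^3/3$. This proves the upper bounds. Substituting $1/s=1/n+\eta+\zeta$ gives (6).

Put $g=(\eta-1/n)_+$. The integrand in (6) equals $(\zeta-g)^2-g^2+2\zeta(1/n-\eta)_+$, and

$$
\int g^2\,dA=\tfrac13(H-1/n)_+^3\le\tfrac13H(H-1/n)^2 .
$$

Therefore

$$
\sigma_p^2\ge\tfrac23H(H-1/n)^2+\int(\zeta-g)^2\,dA .
$$

Next, $1/s-2/n\le2g+(\zeta-g)$, so

$$
\int(1/s-2/n)_+^2\,dA\le8\int g^2\,dA+2\int(\zeta-g)^2\,dA\le4\sigma_p^2 .
$$

For $s\le n/4$ we have $1/s-2/n\ge1/(2s)$, which completes (7).

If $\sigma_p=0$ and $H>0$, then $H=1/n$ and $\zeta=0$ almost everywhere for $dA$. Thus $p=\mathbf 1_{(s_0,n]}$ for some $s_0$, and $H=1/n$ forces $s_0=n/2$. The converse follows from (6). ∎

For the empirical profile, $\zeta=\zeta_j$ on $(n_j-d_j,n_j]$, and $\eta$ ranges there between $H_{j-1}$ and $H_j$. So (6) gives

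$$
\widehat V=S_{\widehat p}^4\,\sigma_{\widehat p}^2\qquad\text{on }\{\widehat S>0\}.
\tag{8}
$$

The next lemma is a case of the hazard-transform isometry of Efron and Johnstone (1990). For $p$ vanishing near zero and $\alpha=1,2$, put

$$
\phi_\alpha(s,\delta)=\delta s^{-\alpha}-\alpha\int_s^np(r)r^{-\alpha-1}\,dr+\frac{(\alpha-1)I_\alpha}n,
\qquad \psi_p=\phi_2-2H\phi_1 .
$$

**Lemma 4.2.** *These functions of $Z$ have mean zero, and*

$$
nE\psi_p(Z)^2=\sigma_p^2,\qquad nE\phi_2(Z)^2\ge I_4(p).
\tag{9}
$$

*Proof.* For real $\lambda$, let $f(s)=s^{-2}-\lambda/s$ and $\phi=\phi_2-\lambda\phi_1=\delta f+\int_s^npf'+H/n$. Let $\rho(s)$ be the conditional mean of $\phi$ given level $s$, and put $\bar\rho(s)=s^{-1}\int_0^s\rho$. Since $(sf)'=-s^{-2}$,

$$
\bar\rho(s)=\int_s^npf'+H/n-A(s)/s .
$$

Hence $E\phi=\bar\rho(n)=0$ and $\phi-\bar\rho=\delta f+A/s$. Also $(s\bar\rho^2)'=2\rho\bar\rho-\bar\rho^2$ integrates to zero, so $E\phi^2=E(\phi-\bar\rho)^2$. Take $\lambda=2H$ and $\lambda=0$. ∎

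**Lemma 4.3.** *Let $I_4(p)<\infty$ and $M>0$. Put $p'=p\mathbf 1_{(M,n]}$ and $p''=p-p'$. Then*

$$
|S_p^2H_p-S_{p'}^2H_{p'}|\le2S_{p'}^2I_2(p''),\qquad
|\sigma_p-\sigma_{p'}|\le CI_4(p'')^{1/2},
$$

$$
|S_p^2\sigma_p-S_{p'}^2\sigma_{p'}|\le CS_{p'}^2I_4(p'')^{1/2}.
$$

The proof is in Section 8.1.

## 5 Derivation of the Base Error Bound

In this section the $Z_i$ are i.i.d. with uniform levels and any profile $p$ that vanishes on $(0,b]$, where $b\ge1$. We may assume $b<n$, since otherwise every assertion is trivial. The statistics are defined through (4) and (8).

### 5.1 Ranks and rank sums

Chernoff's bounds for the binomial distribution give, for $1\le s\le n$,

$$
Ee^{q|K(s)-s|/\sqrt s}\le C_q,\qquad \|\{1+K(s)\}^{-1}\|_q\le C_q/s .
\tag{10}
$$

We also use Rosenthal's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $\beta$ and with total variance $v$, has $L^q$ norm at most $C_q(\sqrt v+\beta)$.

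For integers $1\le m<n$, *cell* $m$ is the interval $(m,m+1]$, and $N_m$ is the number of levels in it. The symbol $\Xi_m$ denotes any nonnegative random variable with $\|\Xi_m\|_q\le C_q$ for all $q$. By Hölder's inequality, sums and products of boundedly many such variables are of the same kind. By (10), one example is

$$
1+N_m+\frac{|K(m)-m|}{\sqrt m}+\frac{2m}{1+K(m)} .
$$

If $s_i$ lies in cell $m$, then $K(m)<K_i\le K(m)+N_m$. Hence

$$
\begin{cases}
|r-s_i|\le\Xi_m\sqrt m\ \text{ and }\ 1/r\le\Xi_m/m,& \text{if }K_i\ge2\text{ and }r\in[K_i-1,K_i],\\
m+1\le\Xi_m,&\text{if }K_i=1.
\end{cases}
\tag{11}
$$

Levels above $b$ lie in cells $m\ge\lfloor b\rfloor\ge b/2$. We sum over these cells by Minkowski's inequality, which gives $\|\sum_{m\ge\lfloor b\rfloor}\Xi_mm^{-\gamma}\|_q\le C_qb^{1-\gamma}$ for the fixed exponents $\gamma>1$ used below.

Let $\widetilde p=\widehat p\,\mathbf 1_{(1,n]}$ and $\bar S=\exp(-\sum_i\delta_i/K_i)$. Then $\widehat S\le\bar S$ and $S_{\widetilde p}\le e\bar S$.

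**Lemma 5.1.** *For $\alpha=1,2$,*

$$
\|I_\alpha(\widetilde p)-I_\alpha(p)\|_q\le C_qb^{1/2-\alpha},
\tag{12}
$$

$$
\Bigl\|I_\alpha(\widetilde p)-I_\alpha(p)-\sum_i\phi_\alpha(Z_i)\Bigr\|_2\le Cb^{-\alpha},
\tag{13}
$$

$$
\|\bar S\|_q\le C_qS_p .
\tag{14}
$$

The proof is in Section 8.2.

### 5.2 Greenwood's estimator and its standard error

**Proposition 5.2.** *If $p$ vanishes on $(0,b]$ with $b\ge1$, then*

$$
\Bigl\|\widehat G-S_p^2H_p-S_p^2\sum_i\psi_p(Z_i)\Bigr\|_2\le CS_p^2b^{-2},
\tag{15}
$$

$$
|V^{1/2}-S_p^2\sigma_p|+\|\widehat V^{1/2}-S_p^2\sigma_p\|_q\le C_qS_p^2b^{-2}.
\tag{16}
$$

*Proof.* We first work with $\widetilde p$ in place of $\widehat p$, and mark its functionals by a tilde.

Put $\xi_\alpha=I_\alpha(\widetilde p)-I_\alpha(p)$. Then

$$
\widetilde S^2\widetilde H/S_p^2=H+\xi_2-2H\xi_1+(e^{-2\xi_1}-1)\xi_2+H(e^{-2\xi_1}-1+2\xi_1).
$$

The last two terms together are at most $2(1+e^{-2\xi_1})(|\xi_1\xi_2|+H\xi_1^2)$ in absolute value. By (12), (14) and $H\le1/b$, this has $L^2$ norm at most $Cb^{-2}$. Now (13) gives (15) for $\widetilde S^2\widetilde H$.

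Next let $\widetilde\ell(r)=\ell_{\widetilde p}(r,\widetilde p(r))$, so that $\widetilde\sigma^2=\int_0^n\widetilde\ell^{\,2}$. We compare $\widetilde\ell(r)$ with $\ell_p(Z_i)$ for $r\in(K_i-1,K_i]$. Both vanish if $s_i\le b$. If $s_i>b$ lies in cell $m$, we claim that

$$
|\widetilde\ell(r)-\ell_p(Z_i)|\le\Xi_mb^{-3/2}m^{-1}.
\tag{17}
$$

If $K_i=1$, then $\widetilde\ell(r)=0$ and $|\ell_p(Z_i)|\le4/(bm)$, so (11) suffices. If $K_i\ge2$, the left side is at most

$$
|r^{-2}-s_i^{-2}|+3H|r^{-1}-s_i^{-1}|+r^{-1}\bigl\{2|\xi_2|+|\widetilde A(r)-A(s_i)|\bigr\},
$$

and

$$
|\widetilde A(r)-A(s_i)|\le|\widetilde A(K(m))-A(m)|+\frac{4N_m}{\{1+K(m)\}^2}+\frac1{m^2}.
$$

Applying (12) to the marks $\delta_j\mathbf 1\{s_j\le m\}$ bounds the first term on the right by $\Xi_mb^{-3/2}$. Together with (10)–(12), this proves (17).

Let $\Sigma^2=\sum_i\ell_p(Z_i)^2$. The triangle inequality in $L^2(0,n)$ gives

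$$
|\widetilde\sigma-\Sigma|^2\le b^{-3}\sum_{m\ge\lfloor b\rfloor}\Xi_mm^{-2},
$$

so $\|\widetilde\sigma-\Sigma\|_q\le C_qb^{-2}$. Since $|\ell_p(Z_i)|\le4b^{-2}$, Rosenthal's inequality gives

$$
\|\Sigma^2-\sigma_p^2\|_q\le C_q(\sigma_pb^{-2}+b^{-4}).
$$

If $\sigma_p\ge b^{-2}$, use $|\Sigma-\sigma_p|\le|\Sigma^2-\sigma_p^2|/\sigma_p$. Otherwise use $|\Sigma-\sigma_p|\le|\Sigma^2-\sigma_p^2|^{1/2}$. In both cases $\|\widetilde\sigma-\sigma_p\|_q\le C_qb^{-2}$.

By (7), $\sigma_p\le b^{-3/2}$, so $\|\widetilde\sigma\|_q\le C_qb^{-3/2}$. By (12) and (14), $\|\widetilde S^2-S_p^2\|_q\le C_qS_p^2b^{-1/2}$. Therefore

$$
\|\widetilde S^2\widetilde\sigma-S_p^2\sigma_p\|_q
\le S_p^2\|\widetilde\sigma-\sigma_p\|_q+\|\widetilde S^2-S_p^2\|_{2q}\|\widetilde\sigma\|_{2q}
\le C_qS_p^2b^{-2}.
$$

Finally, $\widehat G$ and $\widehat V^{1/2}$ differ from their tilde versions only on $\{K(b)=0\}$, and there by at most $\widetilde S^2$. This event has probability at most $e^{-b}$, so (14) bounds the differences in $L^q$ by $C_qS_p^2e^{-b/(2q)}$. This proves (15) and the bound for $\widehat V^{1/2}$. The bound for $V^{1/2}$ follows from (15), (9) and the triangle inequality for standard deviations. ∎

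*Proof of Theorem 3.1.* The first assertion follows from (7) and (8). The second follows from (3) and (16) with $b=ny_+(t)$. ∎

## 6 Full Error Bound and Its Sharpness

### 6.1 Failures in the extreme tail

The population profile is now arbitrary. Put $\mu(b)=\int_0^bp$, the expected number of marked levels in $(0,b]$. Let $B=B_n\ge1$ be the unique solution of

$$
\int_0^Bp(s)\min(1,s^{-4})\,ds=B^{-4}.
\tag{18}
$$

This equation implies $\mu(B)\le1$.

For $b\ge1$, let $p_b=p\mathbf 1_{(b,n]}$, with functionals $S_b,H_b,\sigma_b$. A superscript $(b)$ indicates that all marks at levels $\le b$ have been erased, which produces a sample with profile $p_b$. Define

$$
\varepsilon_n=S_B^2B^{-2},\qquad \kappa_n=B^4\sigma_B^2 .
\tag{19}
$$

One may read $B$ as an effective size of the last risk set, $\varepsilon_n$ as the scale of one failure's effect there, and $\kappa_n$ as an effective number of failures. If $ny_+(t)\ge1$, then $B\ge ny_+(t)$ and $S_B\le eS(t)$, so $\varepsilon_n\le e^2S(t)^2\{ny_+(t)\}^{-2}$.

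**Lemma 6.1.** *Let $N=\sum_{s_i\le b}\delta_i$ and $T=\sum_{s_i\le b}\delta_iK_i^{-4}$. In every sample,*

$$
|\widehat G-\widehat G^{(b)}|^2+\bigl|\widehat V^{1/2}-(\widehat V^{(b)})^{1/2}\bigr|^2\le C(\bar S^{(b)})^4NT .
\tag{20}
$$

*For $b=B$,*

$$
E\{(\bar S^{(B)})^4NT\}\le C\varepsilon_n^2,\qquad ET\le CB^{-4}.
\tag{21}
$$

*Proof.* For (20) we may assume $N\ge1$. If $\widehat S>0$, apply Lemma 4.3 to $\widehat p$ with $M=K(b)$, using $I_4(\widehat p'')\le16T$ and $I_2(\widehat p'')^2\le NI_4(\widehat p'')$. If $\widehat S=0$, then $T\ge1$ and $\widehat G=\widehat V=0$. The erased empirical profile vanishes on $(0,1]$, so $\widehat G^{(b)}$ and $(\widehat V^{(b)})^{1/2}$ are at most $(\bar S^{(b)})^2$.

For (21), put $F_s=(\bar S^{(B)})^4(1+N)\{1+K(s)\}^{-4}$. Deleting one observation changes $\sum_{s_i>B}\delta_i/K_i$ by at most one: its own term is at most one, and the other terms increase in total by at most $\sum_{k\ge2}1/\{k(k-1)\}=1$. Replacing one observation therefore changes $F_s$ by at most an absolute factor.

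It follows from Hölder's inequality, (10), (14) and $\mu(B)\le1$ that

$$
E\{F_s\mid Z_1=(s,1)\}\le CEF_s\le CS_B^4\min(1,s^{-4}).
$$

Consequently, by (18),

$$
E\{(\bar S^{(B)})^4NT\}\le16\int_0^Bp(s)E\{F_s\mid Z_1=(s,1)\}\,ds\le C\varepsilon_n^2 .
$$

Omitting the first two factors of $F_s$ gives the bound for $ET$. ∎

### 6.2 The distribution-free bound

**Theorem 6.2 (Main result).** *For every $n\ge2$, every distribution and every $t\in[0,\infty]$,*

$$
\boxed{\;\bigl\|\widehat V_n^{1/2}-V_n^{1/2}\bigr\|_2\le C\varepsilon_n,\qquad
\bigl|V_n^{1/2}-\varepsilon_n\kappa_n^{1/2}\bigr|\le C\varepsilon_n .\;}
\tag{22}
$$

*If $\kappa_n$ exceeds an absolute constant, then $V_n>0$ and*

$$
\boxed{\;E\bigl|\widehat V_n/V_n-1\bigr|\le C\kappa_n^{-1/2}.\;}
\tag{23}
$$

*Along any sequence of distributions and times with $\kappa_n\to\infty$, the ratio $(\widehat G_n-E\widehat G_n)/\widehat V_n^{1/2}$ converges in distribution to $N(0,1)$.*

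*Proof.* Apply Proposition 5.2 to $p_B$ and then use Lemma 6.1. This gives

$$
\Bigl\|\widehat G-S_B^2H_B-S_B^2\sum_i\psi_{p_B}(Z_i^{(B)})\Bigr\|_2+\|\widehat V^{1/2}-S_B^2\sigma_B\|_2\le C\varepsilon_n .
$$

By (9), the linear term has standard deviation $S_B^2\sigma_B=\varepsilon_n\kappa_n^{1/2}$. This proves (22).

For large $\kappa_n$ it follows that $x=\|(\widehat V/V)^{1/2}-1\|_2\le C\kappa_n^{-1/2}$. Since $E|\widehat V/V-1|\le2x+x^2$, we obtain (23). The summands of the linear term are bounded by $C\varepsilon_n$, so the last assertion follows from Lindeberg's theorem and Slutsky's lemma. ∎

### 6.3 Necessary and sufficient conditions for relative consistency

Call $\widehat V_n$ *relatively consistent* if $V_n>0$ for large $n$ and $\widehat V_n/V_n\to1$ in probability.

Call a distribution and time *exceptional* if $\nu[0,t]=S(t)=1/2$. Among functions $0\le\pi\le1$ with integral $1/2$, only $\mathbf 1_{(1/2,1]}$ attains the minimum $\log2$ of $\int\pi(u)u^{-1}du$. The exceptional case is therefore the nonzero degenerate profile of Lemma 4.1, a median reached before any censoring.

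Put

$$
L(u)=\int_u^1\pi(v)v^{-4}\,dv,
$$

with $L(u)=0$ for $u\ge1$. If $\nu$ has no atoms, then $L(u)=\int_{[0,t]}\mathbf 1\{y>u\}\,y^{-4}\,d\nu$.

**Theorem 6.3.**

*(a) Let the distribution and the time vary with $n$, subject to $ny_+(t)\ge1$. Then $\widehat V_n$ is relatively consistent if and only if $\kappa_n\to\infty$.*

*(b) Fix any distribution and any $t\in[0,\infty]$. Then $\widehat V_n$ is relatively consistent if and only if the case is not exceptional and*

$$
L(u^2)/L(u)\to1\qquad(u\downarrow0).
\tag{24}
$$

The proof is in Section 8.3.

Condition (24) holds whenever $L(0)<\infty$, in particular when $y_+(t)>0$. It can also hold when $L(0)=\infty$. For example, it holds if $\pi(u)=u^3/\log(1/u)$ near zero, but it fails if $\pi(u)=u^3$.

**Remark 6.4 (The exceptional case).** Here $n\widehat S$ is binomial with parameters $n$ and $1/2$. With $W=\sqrt n(2\widehat S-1)$, we have $n\widehat G=1/4-W^2/(4n)$ and $n^4\widehat V=\widehat S(1-\widehat S)W^2$. Hence $V_n=(n-1)/(8n^5)$, and $\widehat V_n/V_n$ converges in distribution to $2\chi_1^2$.

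### 6.4 Minimax optimality

Take $t=1$, and let $\mathcal P(n,a,\kappa)$ be the set of distributions with $ny_+(1)=a$ and $\kappa_n\ge\kappa$.

**Theorem 6.5.** *There is an absolute constant $C_0$ such that, if $\kappa\ge C_0$ and $C_0\kappa\le a\le n/2$, every estimator $V^*\ge0$ satisfies*

$$
\sup_{\mathcal P(n,a,\kappa)}\bigl\|(V^*)^{1/2}-V_n^{1/2}\bigr\|_2\ge ca^{-2},\qquad
\sup_{\mathcal P(n,a,\kappa)}E|V^*/V_n-1|\ge c\kappa^{-1/2}.
$$

*Thus (2) and (23) are optimal up to constant factors.*

*Proof.* Let $P_\theta$ give the points $(0,0)$, $(1,1)$, $(2,1)$ the probabilities $1-(a+\theta^2)/n$, $\theta^2/n$, $a/n$. This distribution arises from independent censoring at time zero, and its profile is $\mathbf 1_{(a,a+\theta^2]}$. By (6), $S_p^2\sigma_p=a^{-2}\Phi(\theta)$, where

$$
\Phi(\theta)=\theta\,Q(\theta^2/a,\,a/n)^{1/2},\qquad
Q(x,z)=\frac{1-x+x^2-xz(1+x)}{(1+x)^7}.
$$

The function $Q$ is smooth and $Q(0,z)=1$. So there is an absolute $x_0\in(0,1/2]$ with $1/2\le\Phi'(\theta)\le2$ for $0\le\theta\le(x_0a)^{1/2}$. By (16), $|a^2V_n^{1/2}-\Phi(\theta)|\le C_1$ for an absolute $C_1$.

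Choose $\theta_0=4\sqrt\kappa$ and $\theta_1=\theta_0+4C_1+2$, with corresponding variances $v_0,v_1$. For large $C_0$, both values lie in the range above, and

$$
v_1^{1/2}-v_0^{1/2}\ge a^{-2},\qquad v_1^{1/2}\le C\sqrt\kappa\,a^{-2}.
$$

Since $\varepsilon_n\le a^{-2}$, (22) gives $\kappa_n^{1/2}\ge a^2V_n^{1/2}-C\ge\sqrt\kappa$ for both distributions. They therefore belong to $\mathcal P(n,a,\kappa)$.

Their chi-square divergence is at most

$$
(\theta_1^2-\theta_0^2)^2n^{-2}(n/\theta_0^2+4)\le C/n .
$$

The Kullback–Leibler divergence $\mathrm{KL}$ of the $n$-fold products is thus at most $C$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6),

$$
\int\min(dP_{\theta_0}^n,dP_{\theta_1}^n)\ge\tfrac12e^{-\mathrm{KL}}\ge c .
$$

For every $v\ge0$,

$$
\sum_{j=0}^1(v^{1/2}-v_j^{1/2})^2\ge\tfrac12a^{-4},\qquad
\sum_{j=0}^1|v/v_j-1|\ge1-v_0/v_1\ge c\kappa^{-1/2}.
$$

Set $v=V^*$ and integrate against the minimum of the two measures. ∎

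### 6.5 Uniformity in time and the corrected estimator

**Corollary 6.6.** *For every $\gamma>0$, every $n\ge2$ and every distribution,*

$$
\Bigl\|\sup_{t:\,ny_+(t)\ge1}\frac{\{ny_+(t)\}^{2-\gamma}}{S(t)^2}\bigl|\widehat V_n(t)^{1/2}-V_n(t)^{1/2}\bigr|\Bigr\|_q\le C_{q,\gamma}.
$$

*Proof.* Consider all $t$ with $ny_+(t)\in[m,m+1]$, where $1\le m<n$. Erasing at $b=m+1$ leaves the marks $\Delta_i\mathbf 1\{s_i>b\}$, which do not depend on $t$. Almost surely, all erased marks lie in cell $m$, so

$$
NT\le N_m^2\{1+K(m)\}^{-4}\le\Xi_mm^{-4}.
$$

Also $S_b\le2S(t)$. Compare successively

$$
\widehat V(t)^{1/2},\quad(\widehat V^{(b)})^{1/2},\quad S_b^2\sigma_b,\quad S_p^2\sigma_p,\quad V(t)^{1/2}.
$$

The four differences are controlled by (20) with (14), by (16), by Lemma 4.3 and by (16). Each is at most $\Xi_mS(t)^2m^{-2}$, with $\Xi_m$ not depending on $t$. For $q>1/\gamma$, the $q$th moment of the supremum is therefore at most $C_q\sum_mm^{-\gamma q}<\infty$. Smaller $q$ follow by monotonicity of norms. ∎

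For untied failures, the estimator of Rodenkirchen (2024) is

$$
\widehat R_{\rm corr}=\widehat S^4\Bigl[2\widehat H^3+\sum_j\frac1{n_j(n_j-1)^3}-4\widehat H\sum_j\frac1{n_j(n_j-1)^2}+\Gamma\Bigr],
$$

$$
\Gamma=2\sum_{i<j}\frac{2nn_i-n_i^2-n+n_i}{(n-1)n_i^2(n_i-1)^2n_j(n_j-1)},
$$

with sums over failures up to $t$. When $L(0)<\infty$, put $v_G(t)=n^3S_p^4\sigma_p^2$. This does not depend on $n$, and by (5) it is the limiting variance of that paper under its assumptions.

**Corollary 6.7.** *If $\nu$ has no atoms in $[0,t]$, then $E|\widehat R_{\rm corr}-\widehat V_n|\le C\varepsilon_n^2$. Hence (22) and (23) also hold for $\max(\widehat R_{\rm corr},0)$.*

*For any fixed distribution with $y_+(t)>0$,*

$$
E|n^3\widehat V_n-v_G(t)|+|n^3V_n-v_G(t)|=O(n^{-1/2}).
$$

*In the atomless case the same holds with $\widehat R_{\rm corr}$ in place of $\widehat V_n$.*

*Proof.* Work on $\{\widehat S>0\}$, evaluate all functionals at $\widehat p$, and put $w_\alpha(k)=\int_{k-1}^kr^{-\alpha}dr$. The two single sums in $\widehat R_{\rm corr}$ equal $I_4+O(I_5)$ and $I_3+O(I_4)$, with absolute constants. The identity

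$$
\frac{2nk-k^2-n+k}{k^2(k-1)^2}=2nw_3(k)-w_2(k)
$$

gives

$$
\begin{aligned}
\Gamma&=\frac n{n-1}\Bigl[4\sum_iw_3(n_i)A(n_i-1)-\frac1n\Bigl\{H^2-\sum_iw_2(n_i)^2\Bigr\}\Bigr]\\
&=4\int\widehat pAs^{-3}\,ds-H^2/n+O(I_5+I_2I_4).
\end{aligned}
$$

Splitting the double integral $I_2I_4$ along the diagonal shows that $I_2I_4\le\frac43I_5$. Comparison with (5) yields

$$
|\widehat R_{\rm corr}-\widehat V|\le C\widehat S^4I_5\le C(\bar S^{(B)})^4\bigl[T+\{1+K(B)\}^{-4}\mathbf 1\{B<n\}\bigr].
$$

By (10), (14) and (21), the expectation is at most $C\varepsilon_n^2$. Now use $|\sqrt x-\sqrt z|^2\le|x-z|$ and $V_n\ge c\kappa_n\varepsilon_n^2$ for large $\kappa_n$. The fixed-distribution assertions follow from (16) with $b=ny_+(t)$. ∎

## 7 Discussion

The accuracy of (1) is governed by the effective number of failures $\kappa_n$. Ties need no separate treatment, because the Kaplan–Meier estimator, Greenwood's estimator and (1) are exact functionals of one empirical profile. For a fixed distribution with $y_+(t)>0$, relative consistency fails only at a median reached before any censoring. At the end of the support it can also fail because rare late failures contribute to the exact variance while being absent from almost all samples.

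Three limitations remain. The absolute constants have not been evaluated, so the bounds do not by themselves give numerical confidence limits. The uniform bound loses an arbitrarily small power of $ny_+(t)$. For varying distributions with $ny_+(t)<1$, the condition $\kappa_n\to\infty$ is sufficient, but we do not claim that it is necessary.

## 8 Appendix

### 8.1 Proof of Lemma 4.3

Use primes for the functionals of $p'$ and $p''$. Since $H'\le1/M$, we have $I_1''H'\le H''$ and $H'^2H''\le I_4''$. The first assertion follows from

$$
S_p^2H_p-S'^2H'=S'^2\bigl\{e^{-2I_1''}H''-(1-e^{-2I_1''})H'\bigr\}.
$$

Write $\delta'=\delta\mathbf 1\{s>M\}$ and $\delta''=\delta-\delta'$. Then

$$
\ell_p(s,\delta)-\ell_{p'}(s,\delta')=\delta''(s^{-2}-2H/s)-2H''\delta'/s+A''(s)/s .
$$

Hardy's inequality gives $\int(A''/s)^2\le4I_4''$. Hence

$$
|\sigma_p-\sigma'|\le3\sqrt{I_4''}+2(H'+H'')\sqrt{H''}+2H''\sqrt{H'}\le C\sqrt{I_4''}.
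$$

The last step uses $H''^3\le3I_4''$, the bound $H'^2H''\le I_4''$, and their geometric mean.

Finally, $\sigma'\le M^{-3/2}$ by (7), and $I_1''\le(M^3I_4'')^{1/2}$ by the Cauchy–Schwarz inequality. Thus $|S_p^2-S'^2|\sigma'\le2S'^2\sqrt{I_4''}$, which gives the third assertion. ∎

### 8.2 Proof of Lemma 5.1

Put $w(k)=\int_{k-1}^kr^{-\alpha}dr$ for $k\ge2$ and $w(1)=0$, so that $I_\alpha(\widetilde p)=\sum_i\delta_iw(K_i)$. Let

$$
\tau_i=\sum_{j\ne i}\bigl(\mathbf 1\{s_j\le s_i\}-s_i/n\bigr)=K_i-1-s_i+s_i/n .
$$

For $s_i$ in cell $m$,

$$
|w(K_i)-s_i^{-\alpha}|\le\Xi_mm^{-\alpha-1/2},\qquad
|w(K_i)-s_i^{-\alpha}+\alpha s_i^{-\alpha-1}\tau_i|\le\Xi_mm^{-\alpha-1}.
$$

For $K_i\ge2$ these follow from Taylor's formula, (11), and $|\tau_i-(r-s_i)|\le1$ for $r\in[K_i-1,K_i]$. For $K_i=1$ both left sides are at most $3m^{-\alpha}$, and $m\le\Xi_m$.

Summing the first bound over cells and applying Rosenthal's inequality to $\sum_i\delta_is_i^{-\alpha}$ gives (12).

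Summing the second bound shows that, up to an $L^2$ error of $Cb^{-\alpha}$,

$$
I_\alpha(\widetilde p)=\sum_i\delta_is_i^{-\alpha}-\alpha\sum_{i\ne j}u(Z_i,Z_j),\qquad
u(z,z')=\delta s^{-\alpha-1}\bigl(\mathbf 1\{s'\le s\}-s/n\bigr).
$$

We use Hoeffding's decomposition. The kernel $u$ is centered in its second argument, and

$$
\bar u(z')=Eu(Z,z')=\frac1n\Bigl\{\int_{s'}^npr^{-\alpha-1}dr-\frac{I_\alpha}n\Bigr\},\qquad
n^2Eu^2\le I_{2\alpha+1}\le b^{-2\alpha}.
$$

The kernel $u(z,z')-\bar u(z')$ is centered in each argument. Its sum over $i\ne j$ therefore has second moment at most $2n^2Eu^2$. Also $E\{\sum_j\bar u(Z_j)\}^2\le nEu^2$. So $\sum_{i\ne j}u(Z_i,Z_j)$ is within $Cb^{-\alpha}$ of $n\sum_j\bar u(Z_j)$ in $L^2$. Since $\phi_\alpha=\delta s^{-\alpha}-I_\alpha/n-\alpha n\bar u$, this proves (13).

For (14), independence and $I_2\le1$ give

$$
E\exp\Bigl(-q\sum_i\delta_i/s_i\Bigr)\le\exp\int p\,(e^{-q/s}-1)\,ds\le e^{q^2/2}S_p^q .
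$$

The number of $i$ with $s_i\le r<K_i$ is $(K(r)-\lfloor r\rfloor)_+$. Hence

$$
\sum_i\delta_i\Bigl(\frac1{s_i}-\frac1{K_i}\Bigr)\le\int_1^n\frac{(K(r)-\lfloor r\rfloor)_+}{r^2}\,dr\le1+\int_1^n\frac{|K(r)-r|}{r^2}\,dr .
$$

Apply Jensen's inequality with the density $\frac12r^{-3/2}$ on $(1,\infty)$, followed by (10). The exponential moment of order $q$ of the last integral is then at most $C_q$. The Cauchy–Schwarz inequality gives (14). ∎

### 8.3 Proof of Theorem 6.3

Sufficiency in (a) follows from (23). In Steps 1–4 we assume that $\widehat V_n$ is relatively consistent along an arbitrary sequence of distributions and times.

**Step 1: preliminary limits.** We have $P(\widehat V=0)\to0$. The estimator vanishes when there is no mark and when rank one is marked. Therefore

$$
\{1-\mu(n)/n\}^n\to0,\qquad \int_0^np(s)(1-s/n)^{n-1}ds\to0 .
$$

So $\mu(n)\to\infty$, and $\mu(x)\to0$ for each fixed $x$. By (18), $B\to\infty$. Since $\mu(B)\le1$, also $B<n$ eventually.

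By (12), $\widehat S^{(B)}/S_B\to1$ in probability. On $\{\widehat S>0\}$,

$$
0\le\log(\widehat S^{(B)}/\widehat S)\le2\sum_{s_i\le B}\delta_i/K_i .
$$

Since $E(1/K_i\mid Z_i)\le\min(1,1/s_i)$, the sum has mean at most $\mu(x)+1/x$ for every $x$. Hence $\widehat S/S_B\to1$ in probability.

**Step 2: if $b/n\to0$ and $\liminf\mu(b)>0$ along a subsequence, then $b^4V/S_B^4\to\infty$ along it.** Step 1 forces $b\to\infty$. For fixed $k$, the probability of at least $k$ marks in $(0,b]$ stays bounded away from zero. With probability tending to one,

$$
K(b)\le2b\le n/4,\qquad \widehat S^4\ge S_B^4/2,\qquad \widehat V\le2V .
$$

On the intersection of these events, (7) and (8) give $2V\ge S_B^4k(2b)^{-4}/32$. As $k$ is arbitrary, the claim follows.

In Steps 3 and 4 we work along a subsequence on which $\kappa_n$ is bounded. There $V=O(\varepsilon_n^2)$ by (22).

**Step 3: $B/n\to0$.** Otherwise, pass to a subsequence with $B/n$ bounded away from zero, and put $h_n=nH_B$. By (7), $nh_n(h_n-1)^2=O(1)$, while $nh_n\ge\mu(n)-1\to\infty$. So $h_n\to1$, and then $h_n-1=O(n^{-1/2})$.

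On $\{\widehat S>0\}$, the erased marks contribute at most $2(NT)^{1/2}=O_P(n^{-2})$ to $\widehat H$, by (21). Thus (13) gives

$$
\widehat H=H_B+\sum_i\phi_2(Z_i^{(B)})+O_P(n^{-2}),
$$

with $\phi_2$ formed from $p_B$. The summands are $O(n^{-2})$, and by (9) their total variance is at least $h_nn^{-3}$. Lindeberg's theorem gives

$$
\liminf P\{\sqrt n(n\widehat H-1)>x\}>0\qquad\text{for every }x>0 .
$$

By the first inequality of Theorem 3.1 and Step 1, $\widehat V/\varepsilon_n^2$ is not bounded in probability. This contradicts $V=O(\varepsilon_n^2)$.

**Step 4: $B^4\mu(1)\to1$.** Steps 2 and 3 imply $\mu(xB)\to0$ for every fixed $x$. Choose $b$ with $b/B\to\infty$ and $\mu(b)\to0$. Then $b<n$ eventually and $S_b/S_B\to1$, so the errors in Proposition 5.2 for $p_b$ are $o(\varepsilon_n)$.

Let $F$ be the event that some mark lies in $(0,b]$. Then $P(F)\to0$, and $\widehat V=\widehat V^{(b)}$ off $F$. Relative consistency and (16) yield

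$$
V-\operatorname{Var}\widehat G^{(b)}=o(\varepsilon_n^2).
$$

The difference $D=\widehat G-\widehat G^{(b)}$ vanishes off $F$ and has variance $O(\varepsilon_n^2)$. Since $(ED)^2\le P(F)ED^2$, we get $\|D\|_2=O(\varepsilon_n)$ and $ED=o(\varepsilon_n)$.

Let $W$ be the linear term in (15) for $\widehat G^{(b)}$. Rosenthal's inequality gives $\|W\|_4=O(\varepsilon_n)$. Hence

$$
|\operatorname{Cov}(\widehat G^{(b)},D)|\le\|W\|_4P(F)^{1/4}\|D\|_2+o(\varepsilon_n^2)=o(\varepsilon_n^2).
$$

Expanding $\operatorname{Var}(\widehat G^{(b)}+D)$ now shows that $ED^2=o(\varepsilon_n^2)$.

We next bound $ED^2$ from below. Condition on $Z_1=(s,1)$ with $1\le s\le B$, and put $k=K_1$. Then $k-1$ is binomial with parameters $n-1$ and $s/n$. So $P(k=1)\le1/2$ and $P(k>5s)\le1/4$.

With conditional probability tending to one, uniformly in $s$, the following three events occur:

- subject 1 carries the only mark in $(0,b]$;
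- $K(b)\ge b/2$, so that $\widehat H^{(b)}\le2/b$;
- $\widehat S^{(b)}\ge S_B/2$.

For the last event, use (12) and the fact that moving an observation to a level below $b$ cannot decrease $\widehat S^{(b)}$.

When these events occur and $2\le k\le5s$, we have for large $n$

$$
D=\frac{(\widehat S^{(b)})^2}{k^2}\Bigl\{1-\frac1k-(2k-1)\widehat H^{(b)}\Bigr\}\ge cS_B^2s^{-2}.
$$

Summing over the possible identities of the only marked subject gives $ED^2\ge cS_B^4\int_1^Bps^{-4}ds$. Thus $B^4\int_1^Bps^{-4}ds\to0$, and (18) gives $B^4\mu(1)\to1$.

**Necessity in (a).** If $ny_+(t)\ge1$, then $\mu(1)=0$. By Step 4, $\kappa_n$ has no bounded subsequence.

**Preparation for (b).** Put $\Pi(u)=\int_0^u\pi$ and $u_n=B/n$. We use the following form of a classical criterion for truncated moments (Feller, 1971, Section VIII.9). As $u\downarrow0$,

$$
L(u/2)\sim L(u)\quad\Longleftrightarrow\quad\Pi(u)=o\{u^4L(u)\}.
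\tag{25}
$$

The two directions follow from

$$
\frac{u^4}{16}\{L(u/2)-L(u)\}\le\Pi(u)\le\sum_{j\ge0}(2^{-j}u)^4\{L(2^{-j-1}u)-L(2^{-j}u)\}.
$$

Equations (18) and (7) give

$$
0\le L(1/n)-L(u_n)\le n^3B^{-4},\qquad
\frac{L(u_n)-L(1/4)}{16}\le n^3B^{-4}\kappa_n\le3L(u_n).
\tag{26}
$$

**Sufficiency in (b).** Since $L$ is monotone, (24) implies both statements in (25). By (18), for every $b\ge1$,

$$
B^{-4}\le b^{-4}+\int_0^bp\min(1,s^{-4})\,ds .
$$

Taking $b=n^{7/8}$ and applying (24) three times gives

$$
n^3B^{-4}\le n^{-1/2}+n^4\Pi(1/n)+L(1/n)-L(n^{-1/8})=o\{L(1/n)\}.
$$

Hence $L(u_n)\sim L(1/n)$. If $L(0)=\infty$, then (26) gives $\kappa_n\to\infty$.

If $L(0)<\infty$, then $n^3B^{-4}\to0$ and $n^3I_4(p-p_B)=L(0)-L(u_n)\to0$. By Lemma 4.3, $n^3\sigma_B^2$ converges to the constant $n^3\sigma_p^2$. This constant is positive outside the exceptional case, by Lemma 4.1. Again $\kappa_n\to\infty$, and (23) applies.

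**Necessity in (b).** Remark 6.4 excludes the exceptional case. Since (24) is automatic when $L(0)<\infty$, assume $L(0)=\infty$.

Suppose first that the statements in (25) fail. Then $L(u)=O\{u^{-4}\Pi(u)\}$ along some sequence $u\downarrow0$. Along it, take $n=\lceil1/\Pi(u)\rceil$ and $b=nu\ge1$. We have

$$
b/n\to0,\qquad\mu(b)\to1,\qquad I_4(p_b)=O(b^{-4}),\qquad S_b=O(S_B).
$$

By (7) and (16), $\widehat V^{(b)}=O_P(S_B^4b^{-4})$. With probability tending to $e^{-1}$ there is no mark in $(0,b]$, and then $\widehat V=\widehat V^{(b)}$. Relative consistency forces $V=O(S_B^4b^{-4})$, contrary to Step 2. So both statements in (25) hold.

If $\kappa_n$ had a bounded subsequence, (26) would give $L(1/n)=O(n^3B^{-4})$ along it. Then $\mu(1)=n\Pi(1/n)=o(B^{-4})$, contrary to Step 4. Hence $\kappa_n\to\infty$, and (26) gives

$$
L(1/n)\sim L(u_n),\qquad nu_n^4L(1/n)\to\infty .
$$

By (25), $L(1/n)=o(n)$, so $u_n\ge n^{-1/2}$ eventually. Monotonicity now gives $L(1/n)\sim L(n^{-1/2})$. Finally, for $u\downarrow0$ and $n=\lceil u^{-2}\rceil$,

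$$
L(u)\le L(u^2)\le L(1/n)\sim L(n^{-1/2})\le L(u/2)\sim L(u).
$$

This is (24). ∎
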